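# WITH I.I.D. Q-TABLES, ADAPTIVE OVERLAP CAN DOMINATE THE MAXIMUM ESTIMATOR IN BIAS EXACTLY WHEN THERE ARE AT LEAST THREE ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ensemble can lower its Q-learning target by selecting the action with some of its tables and evaluating it with all of them. We ask whether this overlap can be adapted so that the absolute bias is never larger than under full overlap, and is sometimes smaller. For $M\ge2$ i.i.d. tables and $K$ actions, we prove that this is possible if and only if $K\ge3$. For $K\ge3$ we give a closed-form rule with no tuning parameter. Under every integrable distribution, its bias lies between zero and that of the maximum estimator, and the improvement is strict under full support. With three actions and two tables, it is uniformly least biased among all estimators that never have negative bias and are exact on noiseless data. For $K=2$, no overlap rule achieves such a guarantee, even under Gaussian noise of known variance. Finally, consider independent, equal-variance Gaussian noise with $M$ fixed and $K\to\infty$. The largest fraction of the bias at a $K$-way tie that an overlap rule can remove, without being worse at other means, is $(e+o(1))\log\log\log K/\log K$.

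## 1 INTRODUCTION

The maximum of noisy action values overestimates the maximum of their means, and Q-learning passes this error on through its targets (Thrun & Schwartz, 1993). Evaluating the selected action on independent data reverses the sign of the bias, but can increase its magnitude (van Hasselt, 2010; 2013).

Anonymous (2027) studies an intermediate design in which $N$ of $M$ tables select the action and all $M$ evaluate it. For two Gaussian actions, that paper identifies a zero-bias overlap that depends on the unknown signal-to-noise ratio. Its algorithm, Selective-Overlap Q-learning (SOQ), therefore chooses $N$ from the observed disagreement between tables. The paper proves no bias guarantee for this adaptive choice, and its bias formula does not cover more actions or correlated errors.

We study a basic requirement for such a controller: adapting the overlap should never be worse than leaving it at $N=M$.

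**Example 1.** *There are three actions and two independent tables. Each table equals $(0,1,-9)$ or $(0,-9,1)$ with probability $1/2$, so the true values are $(0,-4,-4)$. The expected targets are as follows.*

| Estimator | Tables agree | Tables differ | Bias |
|---|---|---|---|
| Full overlap ($N=2$) | $1$ | $0$ | $1/2$ |
| Double estimator | $1$ | $-9$ | $-4$ |
| $N=1$, or SOQ | $1$ | $-4$ | $-3/2$ |
| Rule of Section 3.1 | $1$ | $-1$ | $0$ |

When the tables differ, the ensemble picks a compromise action that neither table prefers. This event justifies a correction of limited size. If independent tables often prefer *different* rivals of an action, they must also often prefer the *same* rival, and on those occasions the maximum overshoots. A compromise requires three actions.

We turn this observation into a rule that needs no knowledge of the noise and allows arbitrary dependence between actions (Theorem 1). We then prove three limits on further improvement.

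- With two actions, no overlap rule dominates full overlap (Theorem 2). The case in which the zero-bias overlap was derived is thus the only one that admits no uniform improvement.
- With three actions and two tables, the rule cannot be improved at any distribution by an estimator that keeps its bias nonnegative and is exact on noiseless data (Theorem 3).
- With many independent, equal-variance Gaussian actions, only a vanishing fraction of the bias at a tie can be removed without harm elsewhere. We determine this fraction, including its leading constant (Theorem 4).

## 2 RELATED WORKS

Double Q-learning (van Hasselt, 2010), Weighted Double Q-learning (Zhang et al., 2017), Maxmin Q-learning (Lan et al., 2020) and action intersection (Li et al., 2026) all move the bias downward, at the risk of underestimation. Blumenthal & Cohen (1968) proved that the larger of two normal means has no unbiased estimator. Van Hasselt (2013) exhibited distributions on which cross-validation is more biased than the maximum. For two Gaussian actions, Theorem 2 shows that this happens to every estimator of at most exponential growth whose bias differs from that of the maximum.

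In stochastic programming, the maximum of sample means is the standard optimistic bound valid for all distributions (Mak et al., 1999). Bagging it (Lam & Qian, 2018) improves stability but, by Jensen's inequality, cannot lower its expectation. Dentcheva & Lin (2022) reduce its bias by smoothing, under conditions on the problem. To our knowledge, Theorem 1 gives the first tightening of this bound over a finite decision set that remains valid for every integrable distribution.

The threshold $K=3$ and the factor $K-2$ recall Stein (1956) and James & Stein (1961), although the criterion and mechanism here are different. Basu et al. (2021) showed that the sample-average *decision* is admissible in every dimension for linear objectives with Gaussian noise. Our results concern the bias of the estimated *value*. Berger (1989) obtained uniform improvements of a similar flavor for tests of linear inequalities.

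Several proof devices are borrowed. Labels are encoded by simplex vectors, as in Frieze & Jerrum (1997). The Gaussian part of Theorem 2 follows the proof of the uncertainty principle of Hardy (1933). The converse in Theorem 4 uses a truncated likelihood ratio, as in sparse detection (Ingster & Suslina, 2003).

## 3 THEORETICAL ANALYSIS OF SAFE OVERLAP

### 3.1 Split-Regret Estimator and Bias Guarantee

Let $Q^1,\dots,Q^M$ be i.i.d. integrable random vectors in $\mathbb R^K$, where $M,K\ge2$. Write $\mu=\mathbb EQ^1$ and $X=M^{-1}\sum_iQ^i$. For a possibly randomized estimator $T$, let

$$\operatorname{Bias}(T)=\mathbb ET-\max_a\mu_a .$$

The maximum estimator (ME) is $\max X=\max_aX_a$. We denote its bias by $B\ge0$. The *Gaussian model* consists of the laws $\mathcal N(\mu,\sigma^2I)$ for $Q^1$.

Let $\beta(y)$ be the smallest index maximizing a vector $y$. An *overlap rule* uses the tables and private randomness to choose a nonempty set $\mathcal I\subseteq[M]$. It returns $X_{\hat a}$, where $\hat a=\beta(\sum_{i\in\mathcal I}Q^i)$. Fixed overlaps and SOQ are examples.

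On a given class of laws, we call $T$ *optimistic* if $\operatorname{Bias}(T)\ge0$ throughout, and *safe* if $|\operatorname{Bias}(T)|\le B$ throughout. It *dominates* ME if it is safe and the inequality is strict for some law.

Split the ensemble into two halves with means $Y$ and $Y'$. If $M=2n+1$ is odd, let the halves share the last table:

$$Y=\frac1M\Big(2\sum_{i\le n}Q^i+Q^M\Big),\qquad Y'=\frac1M\Big(2\sum_{n<i\le2n}Q^i+Q^M\Big).$$

In both cases $X=(Y+Y')/2$. The regrets of action $a$ in the two halves are

$$R_a=\max Y-Y_a,\qquad R'_a=\max Y'-Y'_a .$$

For $K\ge3$, define the *split-regret estimator*

$$\boxed{\;T^{\rm SR}=\max_a\Big\{X_a-\frac{\sqrt{R_aR'_a}}{K-2}\Big\}.\;}\tag{1}$$

An action is penalized only when neither half ranks it first.

**Theorem 1.** *(Proof in Appendix A.1.) Let $K\ge3$ and $M\ge2$. For i.i.d. tables with any integrable law,*

$$0\le\operatorname{Bias}(T^{\rm SR})\le B .$$

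*The second inequality is strict if the law has full support in $\mathbb R^K$. There is also an overlap rule, independent of the law, with both properties. For even $M$, it uses only $N\in\{M/2,M\}$ and its conditional mean is exactly $T^{\rm SR}$.*

For even $M$, this *split-regret rule* selects with the first half with probability

$$\frac{\max X-T^{\rm SR}}{\max X-X_{\beta(Y)}}\qquad(0/0:=0),\tag{2}$$

and with the whole ensemble otherwise. Its cost is $O(MK)$.

The improvement persists in large ensembles. In the Gaussian model with equal means and even $M$, the law of $(Y,Y')$ depends on $M$ only through its scale. The fraction of $B$ removed is then a positive number that depends only on $K$.

### 3.2 Impossibility with Two Actions

**Theorem 2.** *(Proof in Appendix A.2.) Let $K=2$ and $M\ge2$.*

1. *In the Gaussian model with known $\sigma$, let $T$ be an integrable estimator with $|\mathbb E[T\mid X]|\le Ae^{A\|X\|}$ for some constant $A$. If $T$ is safe, then $\operatorname{Bias}(T)=B$ for every $\mu$.*
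2. *An overlap rule that is safe for all finitely supported laws returns $\max X$ with probability one on every input.*

The growth condition holds for all overlap rules, and for the double, weighted double and maxmin estimators. With two Gaussian actions, SOQ returns less than $\max X$ with positive probability. Hence, for every $M\ge2$, there are means at which its absolute bias exceeds that of full overlap. Together, Theorems 1 and 2 give the exact threshold.

**Corollary 1.** *For $M\ge2$ i.i.d. tables, an overlap rule dominating ME exists if and only if $K\ge3$. This holds both in the Gaussian model and in the class of all integrable laws.*

### 3.3 Optimality of the Correction

We first examine the coefficient in (1). Write $T_\lambda=\max_a\{X_a-\lambda\sqrt{R_aR'_a}\}$.

**Proposition 1.** *(Proof in Appendix A.3.) Let $K\ge3$.*

1. *For $M=2$, there is a law with $B>0$ under which $T^{\rm SR}$ is unbiased.*
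2. *For even $M$ and $\lambda>(2-2/M)/(K-2)$, there is a finitely supported law under which $T_\lambda$ has negative bias.*

The coefficient $1/(K-2)$ is therefore the largest possible for two tables, and is within a factor of two for every even $M$. With three actions and two tables, the form of the correction is forced as well.

**Theorem 3.** *(Proof in Appendix A.4.) Let $M=2$. Let $\mathcal O$ be the class of all estimators that are optimistic for finitely supported laws and unbiased for point masses.*

1. *If $K=3$, then $T^{\rm SR}\in\mathcal O$, and every $T\in\mathcal O$ satisfies $\operatorname{Bias}(T)\ge\operatorname{Bias}(T^{\rm SR})$ under every integrable law for which $T$ is integrable.*
2. *If $K\ge4$, no member of $\mathcal O$ has the least bias at all finitely supported laws simultaneously.*

The competitors in this theorem need not be overlap rules.

### 3.4 Largest Safe Reduction with Many Actions

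A rule that has to be safe only in the Gaussian model has more freedom. We measure its benefit at $\mu=0$, where the bias of ME is largest. Let $F_K$ be the supremum of

$$\frac{B-\operatorname{Bias}(T)}{B}\bigg|_{\mu=0}$$

over overlap rules that are safe in the Gaussian model.

**Theorem 4.** *(Proof in Appendix B.) For fixed $M\ge2$, as $K\to\infty$,*

$$F_K=(e+o(1))\,\frac{\log\log\log K}{\log K}.$$

*If the rules must also be optimistic in this model, the constant $e$ becomes $e/2$. The upper bounds hold for every such estimator with values in $[\min X,\max X]$, even if $\sigma$ is known. They are attained asymptotically by overlap rules that do not know $\sigma$ and use only $N\in\{1,M\}$.*

The obstruction is a single superior action that happens to look ordinary. ME is nearly unbiased on such an instance, yet the data can resemble a tie. Consequently, for large $K$, an overlap rule that removes a fixed percentage of the bias at a tie must be more biased than ME elsewhere.

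### 3.5 Propagation through Bellman Targets

Consider a finite discounted MDP with $K\ge3$ actions per state and Bellman optimality operator $\mathcal T^\star$ on state values. Starting from a deterministic $V_0$, form the tables

$$Q^i_k(s,a)=r^i_k(s,a)+\gamma V_k\big(s^i_k(s,a)\big).$$

The sample arrays $(r_k^i,s_k^i)$ are i.i.d. over $i$ and $k$. Rewards are integrable with the correct means, and successors have the correct marginal laws. Dependence within an array is unrestricted. Let $V_{k+1}(s)$ be the output of the split-regret rule at $s$. Let $V^{\rm ME}_k$ be the same recursion run with full overlap.

**Proposition 2.** *(Proof in Appendix A.5.) In this recursion with fresh samples, for every $k$ and at every state,*

$$(\mathcal T^\star)^kV_0\le\mathbb EV_k\le\mathbb EV_k^{\rm ME}.$$

Thus the corrections never accumulate into underestimation relative to exact value iteration.

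## 4 LIMITATIONS

The guarantees concern bias. Mean squared error can increase, as it does in Example 1, and Theorem 4 shows that the safe reduction at a Gaussian tie is small for large $K$. The tables must be i.i.d., which generally fails in incremental learning with shared targets, so we claim no finite-time bias bound there. For $M>2$, we have not determined the best coefficient in (1).

## 5 CONCLUSION

For i.i.d. tables, adaptive overlap can improve uniformly on the bias of the maximum exactly when there are at least three actions. The improvement has a closed form and requires only a finite mean. It is the best optimistic correction for three actions and two tables. For many Gaussian actions, a substantial reduction at a tie necessarily increases the absolute bias on other instances.

## REPRODUCIBILITY STATEMENT

All proofs appear in the appendices. The entries in Example 1 are exact, and no result relies on simulation.

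## A PROOFS FOR THE THREE-ACTION THRESHOLD

For an estimator $T\le\max X$, let $C=\max X-\mathbb E[T\mid Q^1,\dots,Q^M]\ge0$ be its *correction*. Since $\operatorname{Bias}(T)=B-\mathbb EC$,

$$T\text{ is optimistic}\iff\mathbb EC\le B,\qquad T\text{ is safe}\iff\mathbb EC\le2B,\tag{3}$$

where the inequalities range over the class of laws.

### A.1 Proof of Theorem 1

**Optimism.** Fix an action $a$. Assign to the other $K-1$ actions the vertices of a centered regular simplex. These are unit vectors $v_b\in\mathbb R^{K-2}$ with $\langle v_b,v_{b'}\rangle=-1/(K-2)$ for $b\ne b'$. Put $v_a=0$ and

$$w(y)=\sqrt{\max y-y_a}\;v_{\beta(y)} .$$

We claim that, on every input,

$$T^{\rm SR}\ge X_a+\langle w(Y),w(Y')\rangle .\tag{4}$$

There are three cases.

- If $R_aR'_a=0$, the right side is $X_a$, which is the $a$-th term of (1).
- If $R_aR'_a>0$ and $\beta(Y)\ne\beta(Y')$, both indices differ from $a$. The right side is again the $a$-th term of (1).
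- If $R_aR'_a>0$ and $\beta(Y)=\beta(Y')=b$, the right side is $X_a+\sqrt{R_aR'_a}\le X_a+(R_a+R'_a)/2=X_b$. Since $R_b=0$, this is the $b$-th term of (1).

The inner product in (4) is integrable, being at most $(R_a+R_a')/2$ in absolute value. For even $M$, the halves are i.i.d., so its expectation is $\|\mathbb Ew(Y)\|^2\ge0$. For odd $M$, the same argument applies conditionally on $Q^M$. Hence $\mathbb ET^{\rm SR}\ge\mu_a$ for every $a$.

**Improvement.** Since $R_{\beta(Y)}=0$, we have

$$X_{\beta(Y)}\le T^{\rm SR}\le\max X.\tag{5}$$

For $b\ge2$, let $y^b$ have entry $0$ at action $1$, entry $1$ at action $b$, and entry $-9$ elsewhere. On a neighborhood of $(Y,Y')=(y^2,y^3)$, action $1$ uniquely maximizes $X$ and $R_1R'_1>0$. On that neighborhood $T^{\rm SR}<\max X$. If $Q^1$ has full support, so does $(Y,Y')$, and the neighborhood has positive probability.

**Realization by overlap.** For even $M$, (5) shows that (2) is a probability. The resulting rule has conditional mean $T^{\rm SR}$.

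For odd $M$, choose $i$ to maximize $D=\max X-X_{\beta(Q^i)}$. If $D>0$, select with table $i$ alone with probability $\min\{1,(\max X-T^{\rm SR})/D\}$. In all other cases use full overlap. The conditional mean lies in $[T^{\rm SR},\max X]$, which gives both bias inequalities. On the neighborhood above, action $1$ does not maximize $Y$, so it fails to maximize some table. Hence $D>0$ there, and the improvement is strict. ∎

### A.2 Proof of Theorem 2

Let $\phi$ and $\bar\Phi=1-\Phi$ be the standard normal density and tail. For standard normal $Z$, put $\psi(t)=\mathbb E(Z-t)^+=\int_t^\infty\bar\Phi$.

**Part 1.** Rescale so that $X\sim\mathcal N(\mu,I)$. By sufficiency, $h=\mathbb E[T\mid X]-\max X$ is a function of $X$ that does not depend on $\mu$. Write it in the independent coordinates

$$U=\frac{X_1-X_2}{\sqrt2}\sim\mathcal N(\theta,1),\qquad V=\frac{X_1+X_2}{\sqrt2}\sim\mathcal N(m,1).$$

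Then $B=\sqrt2\,\psi(|\theta|)$, and safety gives $|\mathbb Eh|\le2B$. Fix $m$ and define

$$G(\zeta)=\int\mathbb E[h(x,V)]\,e^{\zeta x}\phi(x)\,dx .$$

By the growth condition, $G$ is entire and $|G(\xi+i\omega)|\le A'e^{\xi^2}$ for some $A'$. On the real axis,

$$|G(\theta)|=e^{\theta^2/2}|\mathbb Eh|\le2\sqrt2\,e^{\theta^2/2}\psi(|\theta|)\longrightarrow0\qquad(|\theta|\to\infty).$$

Enlarge $A'$ so that it also bounds $|G|$ on that axis.

For $\eta>0$, consider $G_\eta(\zeta)=G(\zeta)e^{i\eta\zeta^2}$ in the first quadrant. Its modulus is $|G|e^{-2\eta\xi\omega}$, which is at most $A'$ when $2\eta\omega\ge\xi$. The rest of the quadrant is a sector of opening less than $\pi/2$. There $G_\eta$ has order at most two, and it is bounded by $A'$ on both edges. The Phragmén–Lindelöf principle gives $|G_\eta|\le A'$ throughout the sector.

Letting $\eta\downarrow0$ bounds $G$ in the first quadrant. The other quadrants follow by applying the argument to $G(-\zeta)$ and $\overline{G(\pm\bar\zeta)}$. By Liouville's theorem $G$ is constant, and its limit on the real axis forces $G=0$. Thus $\mathbb Eh=0$ for all $(\theta,m)$.

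**Part 2.** Fix an input $x=(x^1,\dots,x^M)$. Put $d(y)=y_1-y_2$ and $d_0=\sum_id(x^i)$. If $d_0=0$, then $C(x)=0$. Otherwise, relabel the actions so that $d_0>0$.

Give each distinct vector $y$ among the $x^i$ probability $e^{\theta d(y)}/Z_\theta$, where $Z_\theta$ is the normalizer. For large $\theta$, action $1$ is optimal, so $B=\mathbb E(X_2-X_1)^+$. Each of the finitely many inputs contributing to this expectation has a negative sum of differences, and hence probability at most $Z_\theta^{-M}$. Therefore $B\le A''Z_\theta^{-M}$, with $A''$ independent of $\theta$.

On the other hand, $\mathbb EC\ge C(x)e^{\theta d_0}Z_\theta^{-M}$. Applying (3) and letting $\theta\to\infty$ gives $C(x)=0$. ∎

### A.3 Proof of Proposition 1

**Part 1.** Let each table be uniform on the vectors $y^2,\dots,y^K$ of Appendix A.1. Then $\max\mu=0$. The tables agree with probability $1/(K-1)$, in which case $T^{\rm SR}=\max X=1$. Otherwise $\max X=0$ and $T^{\rm SR}=-1/(K-2)$. Hence $B=1/(K-1)$ and $\mathbb ET^{\rm SR}=0$.

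**Part 2.** Write $M=2n$, $H=1+2\lambda$ and $z=(0,-H,\dots,-H)$. Let a table equal $z$ with probability $1-p$. Otherwise it is *rare* and equals $z+n(H+1)e_b$, with type $b$ uniform on $\{2,\dots,K\}$. For small $p$, we have $\max\mu=0$.

If $k_b$ tables have type $b$, then $X_b=-H+k_b(H+1)/2$. This equals $-\lambda$ when $k_b=1$, and $1$ when $k_b=2$. Among samples with at most two rare tables:

- Two rare tables of the same type give $T_\lambda\le1$.
- Two rare tables of different types in different halves give $R_1=R'_1=1$ and $T_\lambda=-\lambda$.
- All other samples give $T_\lambda\le\max X=0$.

Consequently,

$$\mathbb ET_\lambda\le\frac{p^2}{K-1}\Big[n(2n-1)-\lambda n^2(K-2)\Big]+O(p^3).$$

The bracket is negative under the stated condition on $\lambda$. Take $p$ small. ∎

### A.4 Proof of Theorem 3

For $T\in\mathcal O$, let $\tau(y,y')$ be its expected output on inputs $y,y'$, averaged over their two orders. Then $\mathbb ET=\mathbb E\tau(Y,Y')$ and $\tau(y,y)=\max y$.

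**Part 1.** Theorem 1 gives $T^{\rm SR}\in\mathcal O$, since $B=0$ for a point mass. Fix $y\ne y'$ and compute $X,R,R'$ at this input. Under the law with masses $p$ and $q=1-p$ at $y$ and $y'$, optimism gives

$$0\le\mathbb ET-\mu_a=p^2R_a+q^2R'_a+2pq\big(\tau(y,y')-X_a\big)$$

for every $a$. Divide by $2pq$ and take the infimum over $p/q\in(0,\infty)$ to obtain

$$\tau(y,y')\ge X_a-\sqrt{R_aR'_a}.$$

For $K=3$, maximizing over $a$ gives $\tau\ge T^{\rm SR}$ on every input. Taking expectations proves the claim.

**Part 2.** For a set $J$ of three actions, let $T^J$ be the larger of $\max_{a\notin J}X_a$ and the three-action split-regret estimator computed on $J$. By Theorem 1, $T^J\in\mathcal O$.

Suppose that $T\in\mathcal O$ is uniformly least biased. Since $\tau$ and $T^J$ agree on the diagonal, comparing them on two-point laws gives $\tau\le T^J$ everywhere. Taking $J=\{1,b,b'\}$ yields $\tau(y^b,y^{b'})\le-1$ for $b\ne b'$. Under the uniform law on $y^2,\dots,y^K$,

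$$\operatorname{Bias}(T)\le\frac{1-(K-2)}{K-1}<0,$$

which contradicts optimism. ∎

### A.5 Proof of Proposition 2

Run both recursions on the same samples. An overlap rule returns at most the maximum of the ensemble means, and that maximum is monotone in $V_k$. By induction, $V_k\le V_k^{\rm ME}$ on every sample path.

Conditionally on the past, the tables at each state are i.i.d. Theorem 1 therefore gives $\mathbb E[V_{k+1}\mid\text{past}]\ge\mathcal T^\star V_k$. Each coordinate of $\mathcal T^\star$ is convex, so $\mathbb EV_{k+1}\ge\mathcal T^\star\mathbb EV_k$. Monotonicity of $\mathcal T^\star$ and induction give the lower bound. ∎

## B PROOF OF THEOREM 4

### B.1 Bias with One Superior Action

Rescale so that $X\sim\mathcal N(\mu,I)$. All asymptotics are as $K\to\infty$. Define $L$, $u$ and $\ell$ by

$$K\bar\Phi(L)=1,\qquad u=\log\log L,\qquad\ell=L-u/L .$$

Then $L^2\sim2\log K$ and $u\sim\log\log\log K$.

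Let $W$ be the maximum of $K-1$ independent standard normals. We use the following standard facts.

- We have $\mathbb EW=L+O(1/L)$, $B(0)\sim L$, and $\mathbb E_0(\max X-\min X)^2=O(L^2)$.
- The function $\psi$ is decreasing, convex and log-concave.
- The hazard rate $\varrho=\phi/\bar\Phi$ is increasing, and $x\le\varrho(x)\le x+1$ for $x\ge0$.

Integrating the hazard rate over $[\ell,L]$ gives

$$K\bar\Phi(\ell)\sim\log L,\qquad K\phi(\ell)\sim L\log L.\tag{6}$$

For $t\ge0$, the identity $\psi(t)/\bar\Phi(t)=\int_0^\infty\exp(-\int_t^{t+x}\varrho)\,dx$ gives

$$\frac1{t+2}\le\frac1{\varrho(t+1)}\le\frac{\psi(t)}{\bar\Phi(t)}\le\frac1t.\tag{7}$$

Let $\kappa=1$ for optimistic rules and $\kappa=2$ for safe rules. By (3), it suffices to show that the supremum of $\mathbb E_0C$, subject to $\mathbb E_\mu C\le\kappa B(\mu)$ for all $\mu$, is $(\kappa e+o(1))u/L$.

For $\Delta\ge0$, put $b(\Delta)=B(\Delta e_1)=\mathbb E\psi(\Delta-W)$.

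**Lemma 1.** *Uniformly in $\Delta\ge0$,*

$$b(\Delta)\ge(e-o(1))\frac uL\,\bar\Phi(\Delta-\ell).$$

*At $\Delta=\ell+L/u$, the reverse inequality holds with $e+o(1)$.*

*Proof.* Put $t=\Delta-\ell$ and $w=\mathbb EW-\ell\sim u/L$. Jensen's inequality gives $b(\Delta)\ge\psi(t-w)$. For $t<0$, this is at least $\psi(0)$, which exceeds $eu/L$ for large $K$. For $t\ge0$, a Gaussian change of mean, (7), and $e^x\ge ex$ at $x=w(t+2)$ give

$$\psi(t-w)=\mathbb E\big[(Z-t)^+e^{wZ-w^2/2}\big]\ge\frac{e^{wt-w^2/2}}{t+2}\bar\Phi(t)\ge e^{-2w-w^2/2}\,ew\,\bar\Phi(t).$$

This proves the first claim.

Now take $t=L/u$, and let $h=\bar\Phi(t)/\psi(t)\in[t,t+2]$. Log-concavity gives $\psi(t-x)\le\psi(t)e^{hx}$ for all real $x$. Also, $\Pr(W>L+x)\le K\bar\Phi(L+x)\le e^{-Lx}$ for $x\ge0$. Hence

$$b(\Delta)\le\psi(t)\,e^{hu/L}\,\mathbb Ee^{h(W-L)^+}\le\frac{\bar\Phi(t)}t\,e^{hu/L}\Big(1+\frac h{L-h}\Big).$$

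Since $hu/L\to1$ and $h/L\to0$, the second claim follows. ∎

### B.2 Upper Bound on the Reduction

Let $0\le C\le\max X-\min X$ satisfy the constraint. Set $t=L/u$, $\Delta=\ell+t$, and

$$\xi_a=e^{\Delta X_a-\Delta^2/2}\mathbf 1\{X_a\le\ell\},\qquad\Lambda=\frac1K\sum_a\xi_a .$$

Without its indicator, $\xi_a$ is the likelihood ratio of the full data under $\Delta e_a$ relative to $0$. Averaging the constraints at these $K$ means gives

$$\mathbb E_0[C\Lambda]\le\kappa\,b(\Delta).\tag{8}$$

Under $\mu=0$, the $\xi_a$ are i.i.d. and nonnegative, with

$$\mathbb E_0\xi_a=\bar\Phi(t),\qquad\mathbb E_0\xi_a^2=e^{\Delta^2}\bar\Phi(2\Delta-\ell)\le\frac{\phi(t)^2}{\ell\,\phi(\ell)}.$$

For i.i.d. nonnegative variables, the inequality of Maurer (2003) states that

$$\Pr\big(\Lambda\le(1-\eta)\mathbb E\xi_1\big)\le\exp\Big(-\frac{\eta^2K(\mathbb E\xi_1)^2}{2\,\mathbb E\xi_1^2}\Big).$$

By (6),

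$$\frac{K(\mathbb E_0\xi_1)^2}{\mathbb E_0\xi_1^2}\ge\frac{K\ell\phi(\ell)}{\varrho(t)^2}\sim u^2\log L.$$

With $\eta=u^{-1/2}$, the exceptional event thus has probability at most $L^{-6}$ for large $K$. By Cauchy–Schwarz, it contributes $O(L^{-2})$ to $\mathbb E_0C$. On its complement we use (8) and Lemma 1:

$$\mathbb E_0C\le\frac{\kappa\,b(\Delta)}{(1-\eta)\bar\Phi(t)}+O(L^{-2})\le(\kappa e+o(1))\frac uL .$$

### B.3 A Matching Overlap Rule

**Construction.** Define

$$S^2=\frac{\sum_{a,i}(Q^i_a-X_a)^2}{KM(M-1)} .$$

This variable is independent of $X$ and is distributed as $\chi^2_d/d$, where $d=K(M-1)\ge K$. In particular, $\mathbb ES^2=1$ and $\Pr(S\ge1+x)\le e^{-Kx^2/2}$ for $x\ge0$.

Fix $\eta\in(0,1)$, and put

$$p=\Phi(\ell)^{K-1},\qquad c=(1-\eta)\frac{\kappa eu}{Lp},\qquad\delta=K^{-1/4}.$$

By (6), $p=L^{-1+o(1)}$ and $c=L^{o(1)}$. Since $K\delta\phi(\ell-\delta)\to0$, we also have $\Phi(\ell\pm\delta)^{K-1}\sim p$.

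Let $\bar X=K^{-1}\sum_aX_a$ and $D=\max X-X_{\beta(Q^1)}$. On the event

$$E=\{\max X-\bar X\le\ell S\},$$

select with table $1$ alone with probability $\min\{1,cS/D\}$, read as $1$ when $D=0$. In all other cases use full overlap. This rule does not use $\sigma$, and its correction is $C=\min\{D,cS\}\mathbf 1_E$.

**Reduction to one superior action.** It suffices to verify $c\,\mathbb E_\mu[S\mathbf 1_E]\le\kappa B(\mu)$. Suppose that $\mu_1$ is largest, and replace the other means by their average. The new vector is an average of permutations of $\mu$ and has the same maximum. Since $\mathbb E_\mu\max X$ is convex and symmetric in $\mu$, the replacement cannot increase $B$.

Given $S$, the event $E$ restricts $X$ to a convex, permutation-invariant set. The Gaussian measure of a convex set is log-concave in the mean (Prékopa, 1973). The replacement therefore cannot decrease $\mathbb E_\mu[S\mathbf 1_E]$.

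By translation invariance, we may take $\mu=\Delta e_1$ with $\Delta\ge0$. Write $q(\Delta)=\mathbb E_{\Delta e_1}[S\mathbf 1_E]$. Let $m\sim\mathcal N(0,1/(K-1))$ be the mean of $X_2,\dots,X_K$, and put $\ell'=\ell K/(K-1)$. Since $\bar X\le K^{-1}\max X+(1-K^{-1})m$,

$$E\subseteq\{\max X\le m+\ell'S\}.\tag{9}$$

**Moderate gaps.** Suppose that $\Delta\le K^{1/8}$. The tail bounds for $m$ and $S$ show that, for large $K$, the event

$$\{S\le1+\delta,\ \ m+\ell'S\le\ell+\delta\}$$

fails with probability at most $e^{-2K^{1/3}}$. By (9) and Cauchy–Schwarz,

$$q(\Delta)\le(1+\delta)\,\Phi(\ell+\delta)^{K-1}\,\bar\Phi(\Delta-\ell-\delta)+e^{-K^{1/3}}.$$

The hazard bound gives $\bar\Phi(\Delta-\ell-\delta)\le e^{\delta(\Delta+1)}\bar\Phi(\Delta-\ell)$. Moreover, $p\,\bar\Phi(\Delta-\ell)\ge e^{-K^{1/4}}$ for large $K$. Thus, uniformly in this range,

$$q(\Delta)\le(1+o(1))\,p\,\bar\Phi(\Delta-\ell).$$

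Lemma 1 now gives $c\,q(\Delta)\le\kappa b(\Delta)$ for large $K$.

**Large gaps.** Suppose that $\Delta>K^{1/8}$. By (9), the event $E$ requires $X_1\le0.2\Delta$, or $m\ge0.1\Delta$, or $\ell'S\ge0.1\Delta$. Use independence of $S$ for the first two events and Cauchy–Schwarz for the third. For large $K$, this gives $q(\Delta)\le3e^{-0.32\Delta^2}$.

Keeping only one competing action gives $b(\Delta)\ge\sqrt2\,\psi(\Delta/\sqrt2)\ge e^{-0.3\Delta^2}$. Since $c\le L$ for large $K$, the constraint holds in this range too.

**Reduction at the tie.** Let $\mu=0$. By Chebyshev's inequality, $|\bar X|\le\delta/2$ and $|S-1|\le\delta/(2\ell)$ except with probability $O(L^2/\sqrt K)=o(p)$. When these bounds hold, $\max X\le\ell-\delta$ implies $E$. Hence

$$\Pr(E)\ge\Phi(\ell-\delta)^K-o(p)=(1-o(1))p .$$

Next, $X_{\beta(Q^1)}$ is $M^{-1/2}$ times the maximum of $K$ standard normals, plus an independent $\mathcal N(0,1-1/M)$ variable. Since $M\ge2$, it is at most $0.8L$ except with probability $e^{-\Omega(L^2)}$. Likewise, $\max X\ge0.9L$ except with probability $e^{-\Omega(L^2)}$.

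Outside an event of probability $o(p)$, we therefore have $D\ge L/10\ge cS$ and $S\ge1-\delta$. It follows that

$$\mathbb E_0C\ge(1-o(1))\,cp=(1-\eta-o(1))\frac{\kappa eu}{L}.$$

Since $\eta$ is arbitrary, this matches Appendix B.2. Dividing by $B(0)\sim L$ gives the fraction

$$\Big(\frac{\kappa e}{2}+o(1)\Big)\frac{\log\log\log K}{\log K}.\qquad∎$$
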